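# DUAL CONTROL PROBLEMS WITH DEGENERATING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Murray studied convex control problems with the constraints $Cx+Eu+d\ge0$, $u\ge0$. He obtained dual optimal solutions when $E(t)$ is nonnegative and its row maxima stay above a positive constant. We find exactly how far this lower bound can be relaxed for a class of problems with one free endpoint. The problems are strictly feasible, the constraints are of first order, the cost is locally strongly convex with doubling growth, and the coefficients other than $E$ are sufficiently regular. The row maxima may be any nonnegative bounded measurable functions, and we construct a counterexample whenever they fail our criterion. Its main part is an integral test of Wiener type, which is not monotone. For one constraint and quadratic growth, an interior zero $|t-\tau|^\gamma$ can destroy dual existence precisely when $\tfrac12\le\gamma\le1$.

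## 1. Introduction

Murray [8] looked for conditions under which mixed constraints do not force the costate to jump, or to have a worse singularity. His Assumption 2 asks that $E(t)$ be nonnegative and that the largest entry $\delta_i(t)$ of each row be bounded away from zero. His Proposition 4 then gives primal and dual optimal solutions when the cost is superlinear, one endpoint is free and the other lies in a compact set.

We ask which functions $\delta_i$ can be allowed. One might expect a threshold on the rate at which they vanish. Consider, however, the problem

$$
\begin{gathered}
\text{minimize } \tfrac12\int_0^1[u_1^2+u_2^2+(u_3-1)^2]\,dt\\
\text{subject to } \dot x=u_1-u_2,\quad x(0)=-\tfrac12,\quad x+|t-\tfrac12|^\gamma u_3\ge0,\quad u\ge0 .
\end{gathered}\tag{1}
$$

Its dual has an optimal solution for $0<\gamma<\frac12$, has none for $\frac12\le\gamma\le1$, and has one again for $\gamma>1$.

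The main result is Theorem 3. For the problems satisfying Assumptions 1 to 4 below, it gives a necessary and sufficient condition on $\delta_1,\dots,\delta_k$ for dual existence throughout the class. One consequence is that a single nonnegative differentiable row, nonzero at the two endpoints, needs no lower bound at all (Corollary 1). Theorem 2 shows that in the same class, if all rows degenerate on the same set, the costate has nothing worse than jumps. Section 5 shows that this fails without Murray's sign condition, and also for costs of exponential growth.

The closest earlier results treat the two extremes. Murray's argument rests on a theorem of Rockafellar [11], whose summability hypothesis covers the case in which the sets $Z_i$ defined below are empty. For $E=0$ we have pure state constraints. If these are of first order, regularity theorems are due to Hager [6], Galbraith and Vinter [5] and Frankowska [4], in settings that are in other respects more general than ours. Our Assumption 4, and the way it is used to exclude a jump, come from that work.

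Between the extremes there are duality theorems and multiplier rules involving measures or finitely additive measures [2], [3], [10], [13], and constraint qualifications such as [7]. We know of no earlier exact criterion. The test has a relative in the theory of $-y''+Vy=0$, where divergence of $\int_0 sV(s)\,ds$ prevents a solution from leaving zero with nonzero slope; see [9] for higher dimensions. For quadratic costs, $V$ corresponds to $\delta_i^{-2}$.

## 2. The primal and dual problems

Let $T=[0,1]$ and let $S\subset\mathbf R^n$ be nonempty, compact and convex. The primal problem is

$$
(P)\qquad \text{minimize } \Psi_P(x,u)=\int_T[a(t)x+f(u)]\,dt
$$

subject to

$$
\dot x=A(t)x+B(t)u+c(t),\quad x(0)\in S,\quad C(t)x+E(t)u+d(t)\ge0,\quad u\ge0 .
$$

Here $x$ is absolutely continuous, $u$ is measurable with values in $\mathbf R^m$, and there are $k$ mixed constraints. A feasible pair of finite cost is called *admissible*. We always write $y=Cx+d$ and $y^\pm=\max(\pm y,0)$. The letter $K$ denotes positive constants, not always the same.

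Fix an even $C^2$ function $\phi$ with $\phi(0)=0$, $\phi''>0$ and $\phi(s)/s\to\infty$ as $s\to\infty$. We require the *doubling condition* $\phi(2s)\le K\phi(s)$. Examples are $s^2/2$ and $(1+s^2)^{r/2}-1$ for $r>1$. Convexity gives

$$
s\phi'(s)\le\phi(2s)\le K\phi(s),\qquad s\ge0. \tag{2}
$$

The inverse $\psi$ of $\phi'$ is an odd $C^1$ bijection of $\mathbf R$ with $\psi'>0$.

ASSUMPTION 1. The function $f$ is continuous on $\mathbf R^m_+$ and strongly convex on its bounded convex subsets, and
$$K^{-1}\phi(|u|)-K\le f(u)\le K\phi(|u|)+K .$$

ASSUMPTION 2. The functions $a$ and $E$ are bounded and measurable, and the entries $e_{ij}$ of $E$ are nonnegative. The functions $A,B,c,C,d,\dot C,\dot d$ are absolutely continuous.

ASSUMPTION 3. For some admissible pair and some $\rho>0$, every component of $y+Eu$ is at least $\rho$ a.e.

Extend $f$ by $+\infty$ outside $\mathbf R^m_+$. Its conjugate
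$$f^*(q)=\max_{u\ge0}\{qu-f(u)\}$$
is finite and nondecreasing. By Assumption 1 the maximizer $U(q)$ is unique and locally Lipschitz in $q$. Since $f^*$ is nondecreasing, the variable $u^*\ge pB+wE$ in the dual of [8] may be set equal to $pB+wE$. That dual becomes

$$
(D)\qquad \text{minimize } \Psi_D(p,w)=\max_{\xi\in S}p(0)\xi+\int_T[pc+wd+f^*(pB+wE)]\,dt
$$

subject to

$$
\dot p=-pA-wC+a,\qquad p(1)=0,\qquad w\ge0,
$$

where $p$ is absolutely continuous and $w$ is measurable.

DEFINITIONS. The *row maxima* are $\delta_i(t)=\max_j e_{ij}(t)$. The *degeneracy set* $Z_i$ is the closed set of $\tau\in T$ such that $\phi(1/\delta_i)$ is not summable on any neighbourhood of $\tau$ in $T$. We take $\phi(s/0)=+\infty$ for $s>0$.

If every $Z_i$ is empty, as in [8], Assumption 3 is automatic. Indeed, give every component of $u$ the feedback value $\max_i(1-y_i)^+/\delta_i$. The resulting differential equation has a summable Lipschitz constant, and the cost is finite by doubling.

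## 3. Construction of the costate

In this section Assumptions 1 to 3 hold. Of the regularity in Assumption 2 we use only boundedness, together with continuity of $C$ and $d$. We first observe that a degenerating mixed constraint hides a state constraint.

PROPOSITION 1. *Every admissible pair has $y_i\ge0$ on $Z_i$.*

PROOF. We have $-y_i\le m\delta_i|u|$ a.e. If $y_i(\tau)<0$, then $1/\delta_i\le K|u|$ near $\tau$. By doubling, $\phi(1/\delta_i)$ is summable there. *Q.E.D.*

DEFINITION. Let $(x,u)$ be admissible and put $N_i=\{t\in Z_i:y_i(t)=0\}$. Let $w\ge0$ be summable. Let $\nu=(\nu_1,\dots,\nu_k)$ consist of finite nonnegative measures, with $\nu_i$ concentrated on $N_i$. We call $(x,u,p,w,\nu)$ an *extremal*, with *costate* $p$, if

$$
p(t)=\int_t^1(pA+wC-a)\,ds+\int_{[t,1]}d\nu\,C \tag{3}
$$

and

$$
p(0)x(0)=\max_{\xi\in S}p(0)\xi,\qquad u=U(pB+wE)\ \text{a.e.},\qquad w(y+Eu)=0\ \text{a.e.} \tag{4}
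$$

The next proof uses the decomposition method of [12].

PROPOSITION 2. *Problem (P) has an optimal solution. An admissible pair is optimal if and only if it is part of an extremal.*

PROOF. We have $\|x\|_\infty\le K(1+\|u\|_1)$, and $\phi$ is superlinear. Hence the cost is bounded below, even without the mixed constraints, and a bound on the cost bounds $\int\phi(|u|)\,dt$. A minimizing sequence therefore has a subsequence along which $x(0)$ converges and $u$ converges weakly in $L^1$. By convexity the limit is feasible and optimal.

Suppose $p$ satisfies (3). Let $(x,u)$ and $(\tilde x,\tilde u)$ be two solutions of the state equation with summable controls, and put $\xi=\tilde x-x$. Fubini's theorem gives

$$
\int_T w(\tilde y-y)\,dt+\int_T d\nu\,(\tilde y-y)=p(0)\xi(0)+\int_T[a\xi+pB(\tilde u-u)]\,dt. \tag{5}
$$

If $(x,u)$ is part of an extremal and $(\tilde x,\tilde u)$ is admissible, then (4) yields
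$$f(\tilde u)-f(u)\ge(pB+wE)(\tilde u-u)\ge pB(\tilde u-u)-w(\tilde y-y).$$
Together with (5), this gives

$$
\Psi_P(\tilde x,\tilde u)-\Psi_P(x,u)\ge-p(0)\xi(0)+\int_T d\nu\,(\tilde y-y). \tag{6}
$$

Both terms on the right are nonnegative, by (4) and Proposition 1. So $(x,u)$ is optimal.

Conversely, let $(x,u)$ be optimal. For $\eta\in L^\infty(T,\mathbf R^k)$ let $V(\eta)$ be the value of (P) with $d+\eta$ in place of $d$. The function $V$ is convex, nonincreasing and bounded below. By Assumption 3 it is bounded above near $0$. It therefore has a subgradient $-\Lambda$ at $0$, with $\Lambda\ge0$.

By the Yosida–Hewitt theorem [14], $\Lambda(\eta)=\int w\eta\,dt+\Lambda_s(\eta)$, where $w\ge0$ is summable and $\Lambda_s\ge0$. Moreover, there are sets $G_j$, with measures tending to zero, such that $\Lambda_s(\eta)=0$ whenever $\eta$ vanishes on some $G_j$. Let $\nu$ be the measure representing $\Lambda_s$ on continuous functions, and define $p$ by (3).

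Take any $\tilde x(0)\in S$, any $\tilde u\ge0$ of finite cost and any $z\in L^\infty$ with $z+E\tilde u\ge0$. Then
$$\Psi_P(\tilde x,\tilde u)\ge V(z-\tilde y)\ge V(0)-\Lambda(z-\tilde y).$$
By (5) this reads

$$
\int_T[f(\tilde u)-f(u)-pB(\tilde u-u)+w(z-y)]\,dt+\Lambda_s(z-y)\ge p(0)\xi(0). \tag{7}
$$

The choice $(\tilde u,z)=(u,y)$ gives the first condition in (4). From now on take $\xi(0)=0$.

For a rational vector $v\ge0$, choose $(\tilde u,z)=(v,-Ev)$ on an arbitrary measurable subset of $T\setminus G_j$, and $(u,y)$ elsewhere. The term in $\Lambda_s$ vanishes. It follows that, a.e.,
$$f(v)-(pB+wE)v\ge f(u)-(pB+wE)u+w(y+Eu).$$
By continuity this holds for all $v\ge0$, outside a single null set. Since $w(y+Eu)\ge0$, the other two conditions in (4) follow.

It remains to locate $\nu_i$. Take $\tilde u=u$, and obtain $z$ from $y$ by subtracting $y_i^+$ from the $i$th component. This is allowed because $Eu\ge0$, and (7) gives $\int y_i^+\,d\nu_i=0$.

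Next let $\chi\ge0$ be continuous with compact support in $T\setminus Z_i$. On $G_j$, subtract $\chi$ from $y_i$ and add $\chi/\delta_i$ to every component of $u$. Make no change off $G_j$ or where $\chi=0$. The resulting pair $(\tilde u,z)$ is allowed, since $E\ge0$ and the cost is finite by doubling. In (7) the term in $\Lambda_s$ equals $-\int\chi\,d\nu_i$. The other term is the integral of a fixed summable function over $G_j$, and so tends to zero. Thus $\int\chi\,d\nu_i=0$. By Proposition 1, $\nu_i$ is concentrated on $N_i$. *Q.E.D.*

THEOREM 1 (Strong Duality). *Under Assumptions 1 to 3, $\min\Psi_P=-\inf\Psi_D$. If $(x,u)$ is optimal for (P), then a pair $(p,w)$ feasible for (D) is optimal if and only if (4) holds. Such a pair exists if every $Z_i$ is empty.*

PROOF. Let $(x,u)$ be admissible, let $(p,w)$ be feasible for (D), and put $q=pB+wE$. Differentiating $px$ shows that the integrand of $\Psi_D$ has a summable lower bound and that

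$$
\Psi_P+\Psi_D=\Big[\max_{\xi\in S}p(0)\xi-p(0)x(0)\Big]+\int_T[f(u)+f^*(q)-qu]\,dt+\int_T w(y+Eu)\,dt .
$$

The three terms are nonnegative, and they all vanish exactly when (4) holds. If every $Z_i$ is empty, Proposition 2 supplies an extremal with $\nu=0$, and the theorem follows in that case.

In general, add $\varepsilon>0$ to every entry of $E$. The new problem has empty degeneracy sets and a value $V_\varepsilon\le\min\Psi_P$. Its dual solution is feasible for (D), and monotonicity of $f^*$ gives $\inf\Psi_D\le-V_\varepsilon$. As $\varepsilon\to0$, the compactness argument in Proposition 2 gives a weak limit of its optimal pairs which is feasible for (P). Hence $\min\Psi_P\le\liminf V_\varepsilon\le-\inf\Psi_D$. *Q.E.D.*

Of the conclusions of Murray's Proposition 4, therefore, only dual existence can be lost.

## 4. Absolute continuity and dual existence

We now require the constraints to be of first order.

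ASSUMPTION 4. For each $t\in T$, each $R>0$ and each nonzero vector $\omega=\lambda C(t)$ with $\lambda\ge0$, there is $\sigma>0$ such that
$$
\omega B(t)\,[U((p+s\omega)B(t))-U(pB(t))]\ge\sigma s\qquad\text{for } |p|\le R,\ 0\le s\le1 .
$$

For example, suppose some controls of unrestricted sign have been split into positive and negative parts, so that $B=(B_0,-B_0,B_1)$. Suppose each of these parts enters $f$ only through a term $\phi(u_j)$. Since $\psi'>0$ and $U$ is monotone, Assumption 4 holds if $C(t)B_0(t)$ has independent rows.

DEFINITION. A function $\delta\ge0$ is *flat* at $\tau\in(0,1)$ if, for both choices of sign and every $0<\varepsilon<\min(\tau,1-\tau)$,

$$
\int_{\{0<s<\varepsilon\,:\ \delta(\tau\pm s)\le\varepsilon s\}}\phi\Big(\frac{s}{\delta(\tau\pm s)}\Big)\frac{ds}{s}=+\infty. \tag{8}
$$

Given an extremal, put
$$\pi=\dot Cx+\dot d+C(Ax+c)+CB\,U(pB).$$
This function has bounded variation. It differs from $\dot y$ by $CB[u-U(pB)]$, which need be neither continuous nor bounded. The signs of $E$ and $u$ make this difference negligible at the points that concern us.

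PROPOSITION 3. *Let Assumptions 1 and 2 hold. Consider an extremal and a point $\tau\in(0,1)$ with $y(\tau)\ge0$. Then $y$ has left and right derivatives $\pi(\tau-)$ and $\pi(\tau+)$ at $\tau$. If also $y_i(\tau)=0$ and $\delta_i$ is flat at $\tau$, then*
$$\pi_i(\tau-)\le0\le\pi_i(\tau+).$$

PROOF. At each time let $F(z)=f(z)-pBz$. Its minimizer on $\mathbf R^m_+$ is $v=U(pB)$, which is bounded on $T$. By (4), $u$ minimizes $F(z)-wEz$. Since $wEv\ge0$,

$$
F(u)-F(v)\le wE(u-v)\le wEu=-wy\le|w|\,|y^-|\le|w|\,|y-y(\tau)|. \tag{9}
$$

Strong convexity gives a constant $\sigma>0$, independent of $t$, with $F(z)-F(v)\ge\sigma|z-v|^2$ when $z\ge0$ and $|z-v|\le1$. Let $0<\varepsilon\le1$. By convexity, $F(u)-F(v)\ge\sigma\varepsilon|u-v|$ whenever $|u-v|\ge\varepsilon$. Therefore

$$
|\dot y-\pi|\le K|u-v|\le K\varepsilon+\frac{K}{\varepsilon}|w|\,|y-y(\tau)|\quad\text{a.e.}, \tag{10}
$$

with $K$ independent of $\varepsilon$. Taking $\varepsilon=1$ and applying Gronwall's inequality, we obtain

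$$
|y(t)-y(\tau)|\le K|t-\tau|. \tag{11}
$$

Substituting (11) in (10) gives
$$
\Big|y(t)-y(\tau)-\int_\tau^t\pi\,ds\Big|\le K|t-\tau|\Big(\varepsilon+\frac1\varepsilon\Big|\int_\tau^t|w|\,ds\Big|\Big).
$$
Divide by $|t-\tau|$, let $t\to\tau$, and then let $\varepsilon\to0$. This proves the first assertion.

Now suppose $y_i(\tau)=0$ and $\pi_i(\tau+)<0$. For some $\kappa>0$ and all small $s>0$ we have $y_i(\tau+s)\le-m\kappa s$. At almost all these times the constraint forces $\delta_i>0$ and $|u|\ge\kappa s/\delta_i$.

On the set in (8), with $\varepsilon$ small, it follows that $|u|\ge\kappa/\varepsilon$. Choose $\varepsilon$ so small that Assumption 1 and superlinearity give
$$F(u)-F(v)\ge F(u)-F(0)\ge K^{-1}\phi(|u|)$$
on this set. By doubling, (9) and (11), we have there
$$\phi(s/\delta_i)\le K\phi(|u|)\le K|w|\,s .$$
Since $w$ is summable, the integral in (8) is finite, contrary to flatness. The case $\pi_i(\tau-)>0$ is excluded in the same way. *Q.E.D.*

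THEOREM 2. *Let Assumptions 1, 2 and 4 hold, and let $Z_1=\dots=Z_k=Z$. Then the costate of an extremal has no singular continuous part. It can jump at $\tau\in(0,1)$ only if $\tau\in Z$ and some $\delta_i$ is not flat at $\tau$.*

PROOF. By Proposition 1, $y\ge0$ on $Z$. So Proposition 3 applies at every point of $Z\cap(0,1)$.

Suppose $p$ jumps at $\tau\in(0,1)$. Put $\lambda=\nu(\{\tau\})$ and $\omega=\lambda C(\tau)=p(\tau-)-p(\tau+)\ne0$. Then $\tau\in Z$, and Assumption 4 gives
$$\lambda[\pi(\tau-)-\pi(\tau+)]=\omega B\,[U((p(\tau+)+\omega)B)-U(p(\tau+)B)]>0 .$$
But $\lambda_i>0$ implies $y_i(\tau)=0$. If every $\delta_i$ were flat at $\tau$, the left side would be nonpositive by Proposition 3.

Now write the singular continuous part of $\nu$ as $\theta\beta$, where $\beta$ is the sum of its components and $\theta\ge0$ is a vector density. We must show that $\theta C=0$ $\beta$-a.e.

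Let $N_i'$ consist of the points of $N_i\cap(0,1)$ which are not isolated in $N_i$ and at which $\pi$ is continuous. The set $N_i\setminus N_i'$ is countable. At a point of $N_i'$, the function $y_i$ has derivative $\pi_i$ and its zeros accumulate. Hence $\pi_i=0$ on $N_i'$.

For $\alpha\ne0$, the indicator of $\{\pi_i>\alpha\}$ is therefore constant near each point of $N_i'$. The coarea formula [1, Theorem 3.40] expresses $|d\pi_i|$ as the integral over $\alpha$ of the variation measures of these indicators. Thus $|d\pi_i|(N_i')=0$.

Let $J=[\tau-h,\tau+h]$, let $b=\beta(J)$, and let $\Delta$ denote an increment across $J$. Let $h\to0$ through values for which $p$ is continuous at $\tau\pm h$. By differentiation of measures [1, Theorem 2.22], for $\beta$-a.e. $\tau$ we have $b>0$ and:

- $\Delta p=-b\omega+o(b)$, where $\omega=\theta(\tau)C(\tau)$;
- the absolutely continuous functions $B$, $C$ and $\dot Cx+\dot d+C(Ax+c)$ have variation $o(b)$ on $J$;
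- $\Delta\pi_i=o(b)$ for every $i$ with $\theta_i(\tau)>0$.

The last statement holds because $\theta_i\beta$ is concentrated on $N_i'$. Put $p_h=p(\tau+h)$. Since $U$ is locally Lipschitz, these statements give
$$o(b)=-\theta(\tau)\Delta\pi=\omega B(\tau)\,[U((p_h+b\omega)B(\tau))-U(p_hB(\tau))]+o(b).$$
If $\omega\ne0$, Assumption 4 makes the right side at least $\sigma b+o(b)$, which is impossible. *Q.E.D.*

We can now give the exact criterion.

THEOREM 3. *Let $\delta_1,\dots,\delta_k$ be nonnegative bounded measurable functions on $T$.*

(a) *Problem (D) has an optimal solution for every problem with these row maxima that satisfies Assumptions 1 to 4 if and only if*

1. *the sets $Z_i$ all equal one set $Z\subset(0,1)$;*
2. *every $\delta_i$ vanishes a.e. on $Z$;*
3. *every $\delta_i$ is flat at every point of $Z$.*

*When these conditions fail, there is a counterexample with $n=1$ and $m=3$.*

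(b) *If Assumption 4 is omitted, or if $d$ is only required to be Lipschitz, the necessary and sufficient condition is instead that every $\phi(1/\delta_i)$ be summable on $T$.*

PROOF. *Sufficiency in (a).* Take an extremal. By conditions 1 and 3 and Theorem 2, $p$ is absolutely continuous on $T$. So (3) remains true when $\nu$ is replaced by its absolutely continuous part $w'\,dt$.

The function $w_i'$ vanishes a.e. off $N_i$. On $N_i$ we have $y_i=0$, and by condition 2 the $i$th row of $E$ is zero a.e. there. Hence $w'E=0$ and $w'(y+Eu)=0$ a.e. The pair $(p,w+w')$ is thus feasible for (D) and satisfies (4). By Theorem 1 it is optimal.

*Necessity in (a).* Unless stated otherwise we use the following model:

$$
\begin{gathered}
\dot x=u_1-u_2,\qquad S=\{0\},\qquad a=0,\qquad f(u)=\phi(u_1)+\phi(u_2)+\phi(u_3-1),\\
x+\delta_1u_3+d_1\ge0,\qquad \delta_iu_3+1\ge0\quad(i\ge2).
\end{gathered}
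$$

Here $U(q)=(\psi(q_1)^+,\psi(q_2)^+,(1+\psi(q_3))^+)$ and $BU(pB)=\psi(p)$. So Assumptions 1 and 4 hold.

We prescribe a continuous function $y_1$ with $y_1(0)>0$ and a measure $\nu_1$ on $\{t\in Z_1:y_1(t)=0\}$. Where $y_1^-\le\delta_1$, put $u_3=1$ and $w_1=0$. Elsewhere put $u_3=y_1^-/\delta_1$ and $w_1=\phi'(u_3-1)/\delta_1$. Let the other multipliers be zero, and set

$$
p(t)=\int_t^1w_1\,ds+\nu_1([t,1]),\quad u_1=\psi(p),\quad u_2=0,\quad x(t)=\int_0^tu_1\,ds,\quad d_1=y_1-x. \tag{12}
$$

If $w_1$ and $\phi(u_3)$ are summable, this is an extremal. Adding $1$ to $u_1$ gives the first constraint a slack of at least $t+y_1^+$, so Assumption 3 holds. Assumption 2 holds if $y_1$ is Lipschitz and $\dot y_1-\psi(p)$ agrees a.e. with an absolutely continuous function.

In each case below, $(x,u)$ is optimal by Proposition 2. We suppose that $(\bar p,\bar w)$ is optimal for (D), so that it satisfies (4), and reach a contradiction. For the construction (12), condition (4) gives $\psi(\bar p)=u_1-u_2$, and hence $\bar p=p$ a.e. We relabel the rows as needed.

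*Case 1: $Z_1$ contains an endpoint.* If $1\in Z_1$, take $y_1=1-t$ and let $\nu_1$ be the unit mass at $1$. Then $\bar p=1$ a.e., contrary to $\bar p(1)=0$.

If $0\in Z_1$, change the model to $S=[-1,1]$ and $a=1$. Take $x(0)=0$, $u=(0,\psi(1-t),1)$ and $d_1=t-x$. With $w=0$ and $\nu_1$ the unit mass at $0$ we have an extremal, for which $p(0)=0$ and $p(t)=t-1$ when $t>0$. Raising $x$ by $1$ verifies Assumption 3. Now $\bar p=t-1$, and $\bar p(0)=-1$ violates the first condition in (4).

*Case 2: $\delta_1$ is not flat at some $\tau\in Z_1\cap(0,1)$.* Choose a sign and an $\varepsilon$ for which the integral in (8) is finite. With that sign put $s=\pm(t-\tau)$, and take
$$y_1=s^2-\varepsilon s^+ .$$
Then $y_1(0)>0$, and $y_1^->\delta_1$ only on the set in (8). Almost everywhere on that set $\delta_1>0$ and $u_3\le s/\delta_1$. By (2),
$$w_1\le\phi'(s/\delta_1)/\delta_1\le K\phi(s/\delta_1)/s$$
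there. So $w_1$ and $\phi(u_3)$ are summable.

Put $W=\int_\tau^1w_1\,dt$. Let $\nu_1$ be the mass $b>0$ at $\tau$ determined by $\psi(W+b)=\psi(W)+\varepsilon$. Both $\dot y_1$ and $\psi(p)$ jump by $-\varepsilon$ at $\tau$ and are otherwise absolutely continuous, so Assumption 2 holds. Since $p$ jumps, no continuous $\bar p$ equals it a.e.

*Case 3: $\delta_1>0$ on a subset of $Z_1$ of positive measure.* Choose $\alpha>0$ such that $G=\{t\in Z_1:t\ge\alpha,\ \delta_1(t)>0\}$ has positive measure. Take $y_1=((\alpha-t)^+)^2$, and let $\nu_1$ be Lebesgue measure on $G$. Then $p$ is Lipschitz and Assumption 2 holds. From $\bar p=p$ we obtain $\bar w_1=1$ a.e. on $G$. But the first constraint has slack $\delta_1>0$ on $G$, contrary to (4).

*Case 4: there is $\tau\in(0,1)$ in $Z_1\setminus Z_2$.* Let $J\subset(0,1)$ be an interval about $\tau$ on which $\phi(1/\delta_2)$ is summable. Choose a smooth $d_2$ equal to $1$ outside $J$ and to $-\|\delta_2\|_\infty$ near $\tau$. Replace the second constraint by
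$$\delta_2u_2+d_2\ge0\quad(t\le\tau),\qquad \delta_2u_1+d_2\ge0\quad(t>\tau).$$
Let $h=d_2^-/\delta_2$ on $J$ and $h=0$ elsewhere. Take $u=(1,h,1)$ for $t\le\tau$ and $u=(h,0,1)$ for $t>\tau$.

Since $h\ge1$ a.e. near $\tau$, the state has a local minimum at $\tau$. For large $M$, the choice $d_1=M(t-\tau)^2-x(\tau)$ makes $y_1$ zero at $\tau$ and positive elsewhere.

Let $\nu_1$ be the mass $\phi'(1)$ at $\tau$, so that $p=\phi'(1)$ for $t\le\tau$ and $p=0$ afterwards. Put $w_2=(p+\phi'(h))/\delta_2$ where $h>0$, and let all multipliers be zero otherwise. By (2) and doubling, $w_2$ and $\phi(h)$ are summable, and we have an extremal. To verify Assumption 3, add $1/\delta_2$ to both $u_1$ and $u_2$ on $J$, and then add $1$ to $u_1$ on $T$.

Because $y_1>0$ a.e., we have $\bar w_1=0$. The other rows of $C$ are zero, so $\bar p=0$. Then (4) gives $u_1=0$ a.e. before $\tau$, a contradiction.

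These four cases cover every failure of conditions 1 to 3.

*Proof of (b).* By compactness of $T$, the summability condition says that every $Z_i$ is empty. It is sufficient by Theorem 1, which used neither Assumption 4 nor $\dot d$. For necessity, Case 1 lets us suppose that $\tau\in Z_1\cap(0,1)$. Take $y_1=(t-\tau)^2$ and let $\nu_1$ be the unit mass at $\tau$.

If $d$ need only be Lipschitz, (12) is a counterexample, since $p$ jumps.

If instead Assumption 4 is omitted, use the state $(x,\dot x)$ with $\ddot x=u_1-u_2$ and zero initial value. Take $u=(\psi((\tau-t)^+),0,1)$, $w=0$ and $d_1=y_1-x$. This is an extremal, with $p=(1,\tau-t)$ for $t\le\tau$ and $p=0$ afterwards. Assumptions 1 and 2 hold, and adding $1$ to $u_1$ verifies Assumption 3. A dual solution would have $\bar w=0$, hence $\bar p=0$ and $u_1=0$, a contradiction. *Q.E.D.*

The criterion simplifies when $E$ has some regularity.

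COROLLARY 1. *Let Assumptions 1 to 4 hold, and let $E$ be differentiable on $T$. Suppose all its rows have the same zero set, and that this set contains neither $0$ nor $1$. Then (P) and (D) have optimal solutions and $\min\Psi_P=-\min\Psi_D$.*

PROOF. By continuity, each $Z_i$ lies in the zero set. At a zero $\tau$ the entries of $E$ have interior minima, so $\delta_i(\tau+s)=o(|s|)$. Hence $\phi(1/\delta_i)\ge\phi(1)/|s|$ for small $s$, and $\tau\in Z_i$. Also, the set in (8) contains all small $s$, and on it the integrand is at least $\phi(1/\varepsilon)/s$. So conditions 1 to 3 hold. *Q.E.D.*

COROLLARY 2. *Let $k=1$ and let $\delta_1$ be Lipschitz. The conditions of Theorem 3(a) hold if and only if $\delta_1(0)>0$, $\delta_1(1)>0$, and every zero $\tau$ of $\delta_1$ satisfies*
$$\liminf_{s\downarrow0}\frac{\delta_1(\tau+s)}{s}=\liminf_{s\downarrow0}\frac{\delta_1(\tau-s)}{s}=0 .$$

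PROOF. Let $L>0$ be a Lipschitz constant. At a zero $\tau$ we have $\delta_1(\tau+s)\le L|s|$, so $Z_1$ is the zero set. If one of the lower limits is positive, the corresponding set in (8) is empty for small $\varepsilon$.

If it is zero, there are arbitrarily small $s_0$ with $\delta_1(\tau\pm s_0)\le\varepsilon s_0/2$. The interval $[s_0,(1+\varepsilon/(2L))s_0]$ then lies in the set in (8) and contributes at least $\phi(1/\varepsilon)\log(1+\varepsilon/(2L))$. There are infinitely many disjoint intervals of this kind. *Q.E.D.*

COROLLARY 3. *Let $k=1$ and $\delta_1=|t-\frac12|^\gamma$ with $\gamma>0$. Let $\phi(s)$ be comparable to $s^r$ for large $s$, where $r>1$. The conditions of Theorem 3(a) fail exactly when $1/r\le\gamma\le1$. For the particular problem (1), the dual has no optimal solution exactly when $\frac12\le\gamma\le1$.*

PROOF. The set $Z_1$ is empty for $\gamma<1/r$ and is $\{\frac12\}$ otherwise. Flatness at $\frac12$ holds for $\gamma>1$, as in Corollary 1. It fails for $\gamma\le1$, since the set in (8) is then empty.

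Problem (1) satisfies Assumptions 1 to 4 with $\phi=s^2/2$; the control $(2,0,8^\gamma)$ verifies Assumption 3. So its dual is solvable outside the stated range. Within the range, take $u=(1,0,1)$ up to time $\frac12$ and $u=(0,0,1)$ afterwards. With $w=0$ and $\nu$ the unit mass at $\frac12$, this is an extremal. A dual solution would satisfy $\bar p=u_1-u_2$ a.e., which no continuous function does. *Q.E.D.*

For rougher functions the integral in (8) cannot be replaced by the lower limits of Corollary 2. Take $\phi=s^2/2$ and $0<\ell_j\le2^{-j}$. Let $\delta=4^{-j}$ where $2^{-j}<|t-\tau|<2^{-j}+\ell_j$, and $\delta=1$ elsewhere. Both lower limits vanish for every choice of the $\ell_j$. Yet $\tau$ lies in the degeneracy set if and only if $\sum16^j\ell_j=\infty$, and $\delta$ is flat at $\tau$ if and only if $\sum8^j\ell_j=\infty$.

## 5. Costates with a singular continuous part

Theorem 2 excludes singular continuous parts although $E$ is only measurable. The following examples show that both the sign condition and the restriction on growth are needed. Each has $n=k=1$, $\dot x=u_1-u_2$, $a=d=0$, $C=1$ and a fixed initial state. The optimal pair is then unique by strict convexity.

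EXAMPLE 1 (a row with both signs). Let $\frac12\le\gamma<1$. Let $\Gamma\subset(0,1)$ be a Cantor set of measure zero whose complementary intervals have lengths $\ell_j$ with $\sum\ell_j^{1-\gamma}<\infty$. Put $\delta=\operatorname{dist}(\cdot,\Gamma)^\gamma$, so that $1/\delta$ is summable. Let $\nu$ be a nonatomic probability measure on $\Gamma$, and set
$$P(t)=\int_t^1\frac{ds}{\delta}+\nu([t,1]).$$
Take
$$x(0)=0,\qquad f(u)=\tfrac12|u|^2+u_3-u_4,\qquad E=\delta\cdot(-P,\,P,\,1,\,-1).$$

The row $E$ is Hölder continuous with exponent $\gamma$, since it vanishes on $\Gamma$ and $(\delta P)'=\delta'P-1$ a.e. in each complementary interval. We have $BU(pB)=p$, and the control $(1,0,P(0)+1,0)$ has slack at least $t+\delta$. So Assumptions 1 to 4 hold with $\phi=s^2/2$, apart from the sign of $E$.

Direct calculation shows that $U(pB+wE)=0$ if and only if $w\delta=1$ and $p=P$. Thus $x=0$, $u=0$, $p=P$ and $w=1/\delta$ satisfy (3) and (4). Since $|E|\le K\delta$ and $\delta^{-2}$ is not summable near any point of $\Gamma$, the proof of Proposition 1 shows that every admissible state is nonnegative on $\Gamma$. By (6), the zero pair is optimal. Its costate must equal $P$ a.e., and $P$ has a nonzero singular continuous part.

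EXAMPLE 2 (exponential growth). Let $J=[\frac13,\frac23]$. Choose a measurable $L\ge1$, equal to $1$ off $J$, such that $Le^L$ is summable but $e^{\lambda L}$ is not summable on any subinterval of $J$ for any $\lambda>1$. For instance, with $(t_j)$ dense in $J$, take on $J$
$$e^{L(t)}=e+\sum_{j\ge1}\frac{2^{-j}}{|t-t_j|\log^3(e/|t-t_j|)} .$$
Summability of $Le^L$ follows from Jensen's inequality.

Let $\nu$ be a singular nonatomic probability measure on $J$. Solve backwards the system
$$\dot x=\operatorname{arsinh}p,\qquad x(1)=-1,\qquad p(t)=\int_t^1\frac{L\sinh L}{\max(1,|x|)}\,ds+\nu([t,1]).$$
In the unknowns $x$ and $p-\nu([t,1])$ this is a differential equation with a summable Lipschitz constant. Its solution has $p\ge0$ and $x\le-1$. Put $\delta=|x|/L$, fix the initial state at $x(0)$, and take
$$f(u)=\sum_{j=1}^3(\cosh u_j-1),\qquad E=(0,0,\delta)\ge0 .$$

Then $u=(\operatorname{arsinh}p,0,L)$ and $w=(\sinh L)/\delta$ satisfy (3) and (4). The control $u+(1,0,1)$ has slack $t+\delta\ge\frac13$. So all our assumptions hold except the doubling growth of $f$.

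Suppose an admissible pair had $\tilde x(\tau)<x(\tau)$ at some $\tau\in J$. Then $\tilde u_3\ge\lambda L$ on a subinterval of $J$ for some $\lambda>1$, and its cost would be infinite. Hence $\tilde x\ge x$ on $J$, and (6) shows that $(x,u)$ is optimal. By (4) any costate equals $\sinh(u_1-u_2)=p$ a.e., and $p$ has a nonzero singular continuous part.
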